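\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}

\newcommand{\Prodh}[2]{\left({#1},{#2}\right)_{h}}
\newcommand{\Norm}[2]{\left\|{#2}\right\|_{#1}}
\newcommand{\Normh}[1]{\Norm{h}{#1}}
\newcommand{\Normdh}[1]{\Norm{\nabla,h}{#1}}
\newcommand{\Dp}{\nabla_{+}}
\newcommand{\Dm}{\nabla_{-}}
\newcommand{\Dxm}{\nabla_{x-}}
\newcommand{\Dym}{\nabla_{y-}}
\newcommand{\uh}{\bm{u}_h}
\newcommand{\vh}{\bm{v}_h}
\newcommand{\sigh}{\bm{\sigma}_h}
\newcommand{\tauh}{\bm{\tau}_h}
\newcommand{\Uh}{\mathcal{U}_h}
\newcommand{\Vh}{\mathcal{V}_h}

\begin{document}

\title{An elementary proof of uniform stability for the discrete weak
Stokes formulation of the CRVPINN method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Uniform stability of the discrete weak Stokes formulation}
\institute{}
\maketitle

\begin{abstract}
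We give a short, self-contained proof that the discrete weak formulation of the
Stokes equations used in Collocation-based Robust Variational Physics-Informed
Neural Networks (CRVPINN) is inf-sup stable, uniformly in the grid size. The
argument of S\l{}u\.zalec, \L{}o\'s, Vilkha and Paszy\'nski splits the adjoint
problem into three subproblems and relies on a discrete Babu\v{s}ka--Aziz
inequality stated without proof. We write down one explicit velocity field whose
divergence matches a given pressure to within half of its norm. The theorem then
follows by evaluating the bilinear form three times. The only tools are summation
by parts, the Cauchy--Schwarz inequality, and the orthogonality of discrete sines
and cosines. No result about the continuous problem is used, and all constants
are explicit.
\keywords{Stokes equations \and Discrete weak formulations \and Inf-sup
stability \and Babu\v{s}ka--Aziz inequality \and Robust loss}
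\end{abstract}

\section{Introduction}

Physics-Informed Neural Networks~\cite{raissi} and their variational
counterparts~\cite{kharazmi} approximate the solution of a differential equation
by making a residual small. This guarantees a small error only if the residual is
measured in a suitable norm. The robust method of~\cite{rojas} therefore uses the
loss
\begin{equation}\label{eq:loss}
  \mathcal{L}(\theta)=\Norm{V'}{Au_\theta-f}^2 ,
\end{equation}
whose square root is equivalent to the error when $A$ is bounded and inf-sup
stable. The CRVPINN method~\cite{los} carries this idea over to finite
differences on a grid of collocation points.

For the Stokes equations, CRVPINN uses the first-order system and the adjoint
graph norm of~\cite{roberts}. The main theorem of S\l{}u\.zalec et
al.~\cite[Theorem~2]{source} asserts that the resulting inf-sup constant is
bounded below independently of the grid. Their proof identifies the image of the
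discrete divergence, shows that the adjoint operator is invertible, derives a
bounded right inverse of the divergence, and estimates three separate adjoint
problems. The uniformity comes from a discrete Babu\v{s}ka--Aziz
inequality~\cite[Lemma~8]{source}, which is supported there by a numerical plot.

Inequalities of that kind are not new. Shin and Strikwerda~\cite{shin} proved
inf-sup conditions for staggered, backward and forward differences, and we claim
no priority for the inequality.\footnote{The full text of~\cite{shin} was not
available to us, so the comparison that follows is with the standard method, not
with the details of that paper.} The standard method of proof has two stages.
First one inverts the continuous divergence, for instance with Bogovski\u{\i}'s
integral operator, whose boundedness is obtained from Calder\'on--Zygmund theory
or from the Fourier transform estimates of Dur\'an~\cite{duran}. Then one passes
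to the grid with a stable, divergence-preserving interpolation
operator~\cite{fortin}; see~\cite{gallouet} for staggered grids.

In this paper, we replace both stages by a finite sum. We expand the pressure in
discrete cosines and integrate each mode in the direction in which it oscillates
faster. The resulting field violates only the tangential boundary condition,
which we restore by subtracting steep linear ramps. This changes the divergence
by a small fraction of its norm, and that error never has to be removed. A single
estimate then takes the place of the invertibility lemma and the three adjoint
problems of~\cite{source}.

Several ingredients have precedents. Sorting frequencies by their dominant
coordinate, and solving the divergence equation only approximately, both appear
in the work of Bourgain and Brezis~\cite{bb}. The closest argument we know is
Wilkening's Fourier series proof of the continuous inequality in a periodic
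channel~\cite{wilkening}. Our Lemma~\ref{lem:ramp} plays the role of his
Lemma~3.2, which obtains better constants from singular values of blocks of the
sine-to-cosine transformation, partly computed numerically. Our last step is a
form of the usual energy argument for saddle point problems~\cite{brezzi}.

\section{Mathematical framework}

We keep the notation of~\cite{source}. Fix $N\ge1$ and $h=1/N$. Let $D_h$ be the
space of real functions $u=(u_{i,j})$ on the points $(ih,jh)$, $0\le i,j\le N$,
with
\begin{equation}
  \Prodh{u}{v}=h^2\sum_{i,j=0}^N u_{i,j}v_{i,j},\qquad
  \Normh{u}^2=\Prodh{u}{u}.
\end{equation}
The subspace $D_{0,h}$ consists of the functions supported on the interior
points $0<i,j<N$. The differences in the $x$ direction are
\begin{equation}
  (\nabla_{x+}u)_{i,j}=\frac{u_{i+1,j}-u_{i,j}}{h},\qquad
  (\Dxm u)_{i,j}=\frac{u_{i,j}-u_{i-1,j}}{h},
\end{equation}
with the value zero whenever an index leaves the grid. We define $\nabla_{y\pm}$
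likewise and put $\nabla_\pm=(\nabla_{x\pm},\nabla_{y\pm})$. Scalar products of
vector and tensor fields are summed over components. The rows of the gradient of
a vector field are the gradients of its components, and the divergence of a
tensor is taken row by row. Finally,
\begin{equation}
  \Normdh{u}=\Normh{\Dp u}=\Normh{\Dm u},
\end{equation}
where the two expressions agree because they contain the same differences.
We need three standard facts, which can also be found in~\cite{los,source}.

\begin{lemma}\label{lem:basic}
For $f\in D_h$, $v\in D_{0,h}$ and $\alpha\in\{x,y\}$,
\begin{equation}
  \Prodh{\nabla_{\alpha+}f}{v}=-\Prodh{f}{\nabla_{\alpha-}v},\qquad
  \Normh{v}\le\Normdh{v}\le\sqrt8\,h^{-1}\Normh{v}.
\end{equation}
\end{lemma}

\begin{proof}
Along each grid line we have $v_0=v_N=0$, so
$\sum_{i=0}^{N-1}(f_{i+1}-f_i)v_i=-\sum_{i=1}^{N}f_i(v_i-v_{i-1})$.
This gives the identity. Next, $v_{i,j}=h\sum_{m=1}^{i}(\Dxm v)_{m,j}$, so
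$v_{i,j}^2\le h\sum_{m=1}^{N}(\Dxm v)_{m,j}^2$ by Cauchy--Schwarz. Summing over
the interior points gives the first inequality. The second follows by applying
$(a-b)^2\le2a^2+2b^2$ to each difference.
\qed
\end{proof}

\section{Stability of the discrete weak formulation of the Stokes equations}

The discrete first-order Stokes system for the velocity, stress and pressure is
\begin{equation}
  -\Dp\cdot\sigh+\Dp p_h=\bm{f},\qquad \Dm\cdot\uh=0,\qquad \sigh-\Dm\uh=0.
\end{equation}
It is posed weakly in $\Uh=V_h\times S_h\times P_h$, with the product norm
$\Norm{\Uh}{\cdot}=\Normh{\cdot}$, where $V_h=D_{0,h}^2$, $S_h=D_h^4$ and
\begin{equation}
  P_h=\{p\in D_h:\ p_{0,j}=p_{i,0}=p_{N,N}=0\text{ for all }i,j,\ \
  \Prodh{p}{1}=0\}.
\end{equation}
For $u_h=(\uh,\sigh,p_h)$ and $v_h=(\vh,\tauh,q_h)$ in $\Uh$, the bilinear form
is
\begin{equation}\label{eq:form}
\begin{aligned}
  a(u_h,v_h)={}&\Prodh{\sigh}{\Dm\vh}-\Prodh{p_h}{\Dm\cdot\vh}\\
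  &+\Prodh{\Dm\cdot\uh}{q_h}+\Prodh{\sigh-\Dm\uh}{\tauh}.
\end{aligned}
\end{equation}
By Lemma~\ref{lem:basic}, the first line equals
$\Prodh{-\Dp\cdot\sigh+\Dp p_h}{\vh}$, so this is exactly the form
of~\cite{source}. Write $Au_h=a(u_h,\cdot)$ and $A'v_h=a(\cdot,v_h)$. The test
space $\Vh$ is $\Uh$ equipped with the adjoint graph norm
\begin{equation}
  \Norm{\Vh}{v_h}^2=\Normh{v_h}^2+\Norm{\Uh'}{A'v_h}^2,\qquad
  \Norm{\Uh'}{A'v_h}=\sup_{\Normh{u_h}=1}|a(u_h,v_h)|.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\gamma=74^{-2}$. For every $N\ge1$ and every $u_h\in\Uh$,
\begin{equation}\label{eq:main}
  \gamma\Norm{\Uh}{u_h}\le
  \sup_{0\ne v_h\in\Vh}\frac{a(u_h,v_h)}{\Norm{\Vh}{v_h}}
  \le\Norm{\Uh}{u_h}.
\end{equation}
\end{theorem}

The lower bound is Theorem~2 of~\cite{source}. The equality sign printed there is
a misprint for $\ge$; see Remark~\ref{rem:equality}. We prepare the proof with
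two lemmas, the first of which is one-dimensional.

Assume that $n=N-1\ge1$. For a vector $f=(f(0),\dots,f(N))$, let $|f|$ be its
Euclidean norm, and put $Df(0)=0$ and $Df(j)=f(j)-f(j-1)$ for $j\ge1$. For
$0\le k<n$ define
\begin{equation}
  C_k(j)=a_k\cos\frac{k\pi(j-\frac12)}{n},\quad
  S_k(j)=a_k\sin\frac{k\pi j}{n},\quad
  \lambda_k=2\sin\frac{k\pi}{2n},
\end{equation}
where $a_0=\sqrt{1/n}$ and $a_k=\sqrt{2/n}$ for $k\ge1$. Let $c_k$ and $s_k$ be
the vectors $C_k$ and $S_k$ with the entries $j=0$ and $j=N$ set to zero. Each of
the families $c_0,\dots,c_{n-1}$ and $s_1,\dots,s_{n-1}$ is orthonormal: they are
the usual discrete cosine and sine bases.\footnote{Use the product-to-sum
formulas and, for $0<m<2n$, the sums $\sum_{j=1}^n\cos\frac{m\pi(j-1/2)}{n}=0$
and $\sum_{j=1}^n\cos\frac{m\pi j}{n}=\frac{(-1)^m-1}{2}$.}
The numbers $\lambda_k$ increase with $k$ and satisfy $\lambda_k\ge2k/n$. The
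addition formulas, together with $S_k(0)=S_k(n)=0$, give
\begin{equation}\label{eq:trig}
  Ds_k=\lambda_kc_k,\qquad DC_k(j+1)=-\lambda_ks_k(j)\quad(0\le j\le n).
\end{equation}

\begin{lemma}[Boundary correction]\label{lem:ramp}
Let $1\le k<n$ and $f\in\operatorname{span}\{c_0,\dots,c_k\}$. There is a vector
$\tilde f$ such that
\begin{equation}
  \tilde f(0)=\tilde f(N)=0,\qquad
  |\tilde f-f|\le\tfrac15|f|,\qquad
  |D\tilde f|\le19\lambda_k|f|.
\end{equation}
\end{lemma}

\begin{proof}
Write $f=\sum_{l\le k}b_lc_l$, and put $F=\sum_{l\le k}b_lC_l$ and $t=k/n$.
By~\eqref{eq:trig}, orthonormality and Cauchy--Schwarz,
\begin{equation}
  |DF|\le\lambda_k|f|,\qquad
  F(j)^2\le\frac{2k+1}{n}|f|^2\le3t|f|^2\quad(0\le j\le N).
\end{equation}
The ramp $\varphi(j)=\max\{0,1-100tj\}$ decreases from $\varphi(0)=1$ to
$\varphi(N)=0$ in steps of size at most $100t$. Hence
\begin{equation}
  |D\varphi|^2\le100t,\qquad
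  \sum_{j\ge1}\varphi(j)^2\le\int_0^\infty\varphi(x)^2\,dx=\frac1{300t}.
\end{equation}
Set $\tilde f(j)=F(j)-F(0)\varphi(j)-F(N)\varphi(N-j)$. Both $\tilde f$ and $f$
vanish at $j=0$ and $j=N$, and $f=F$ at all other indices. Therefore
\begin{equation}
\begin{aligned}
  |\tilde f-f|&\le2\sqrt{3t}\,(300t)^{-1/2}\,|f|=\tfrac15|f|,\\
  |D\tilde f|&\le\bigl(\lambda_k+2\sqrt{3t}\sqrt{100t}\bigr)|f|
  \le(1+10\sqrt3)\lambda_k|f|\le19\lambda_k|f|,
\end{aligned}
\end{equation}
where we used $2t\le\lambda_k$.
\qed
\end{proof}

\begin{lemma}[Approximate inverse of the divergence]\label{lem:div}
For every $q\in P_h$ there is $\bm{w}\in V_h$ such that
\begin{equation}
  \Normh{\Dm\cdot\bm{w}-q}\le\tfrac12\Normh{q},\qquad
  \Normdh{\bm{w}}\le36\Normh{q}.
\end{equation}
\end{lemma}

\begin{proof}
If $N=1$, then $q=0$ and we take $\bm{w}=0$. Let $N\ge2$. We work with $h$
replaced by $1$ in all differences and norms, and write $|\cdot|$ for the
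resulting Euclidean norm. Multiplying the field so obtained by $h$ gives the
lemma as stated.

We first move the boundary values of $q$ to the interior. Define
$\bm{z}=(z^x,z^y)\in V_h$ by
\begin{equation}
  z^x_{n,j}=-q_{N,j},\qquad z^y_{i,n}=-q_{i,N}\qquad(1\le i,j\le n),
\end{equation}
with all other entries zero. By Lemma~\ref{lem:basic},
$|\Dm\bm{z}|\le\sqrt8\,|\bm{z}|\le3|q|$. The function $r=q-\Dm\cdot\bm{z}$ arises
from $q$ by removing each of these values $q_{N,j}$, $q_{i,N}$ and adding it at
the neighboring interior point. Thus $r\in D_{0,h}$ and $r$ has zero sum. Each
value of $q$ is used once, and at most three are added together, so
$|r|^2\le3|q|^2$.

Write $(f\otimes g)_{i,j}=f(i)g(j)$. The products $c_k\otimes c_l$ form an
orthonormal basis of $D_{0,h}$, and $r$ is orthogonal to $c_0\otimes c_0$.
Grouping the remaining modes by their larger index, we get
\begin{equation}
  r=\sum_k(c_k\otimes f_k+g_k\otimes c_k),\qquad
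  \sum_k\bigl(|f_k|^2+|g_k|^2\bigr)=|r|^2,
\end{equation}
with $f_k\in\operatorname{span}\{c_0,\dots,c_k\}$ and
$g_k\in\operatorname{span}\{c_0,\dots,c_{k-1}\}$. Here and below the sums run over
$1\le k<n$. Apply Lemma~\ref{lem:ramp}, with index $k$, to $f_k$ and $g_k$, and
set
\begin{equation}\label{eq:field}
  \bm{y}=\Bigl(\sum_k\lambda_k^{-1}\,s_k\otimes\tilde f_k,\ \
               \sum_k\lambda_k^{-1}\,\tilde g_k\otimes s_k\Bigr),\qquad
  \bm{w}=\bm{y}+\bm{z}.
\end{equation}
Every factor vanishes at $0$ and $N$, so $\bm{w}\in V_h$. Since
$Ds_k=\lambda_kc_k$,
\begin{equation}
  \Dm\cdot\bm{w}-q=\Dm\cdot\bm{y}-r
  =\sum_kc_k\otimes(\tilde f_k-f_k)+\sum_k(\tilde g_k-g_k)\otimes c_k.
\end{equation}
Within each sum the terms are orthogonal, and therefore
\begin{equation}
  |\Dm\cdot\bm{w}-q|^2\le\tfrac{2}{25}|r|^2\le\tfrac{6}{25}|q|^2
  \le\tfrac14|q|^2.
\end{equation}
In the same way, the orthonormality of the $c_k$ and of the $s_k$ gives
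\begin{equation}
\begin{aligned}
  |\Dm\bm{y}|^2
  &=\sum_k\Bigl(|\tilde f_k|^2+\lambda_k^{-2}|D\tilde f_k|^2
     +|\tilde g_k|^2+\lambda_k^{-2}|D\tilde g_k|^2\Bigr)\\
  &\le\bigl((\tfrac65)^2+19^2\bigr)|r|^2\le363\cdot3\,|q|^2=33^2|q|^2.
\end{aligned}
\end{equation}
Hence $|\Dm\bm{w}|\le33|q|+3|q|=36|q|$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Fix $v_h=(\vh,\tauh,q_h)$ and put $M=\Norm{\Uh'}{A'v_h}$ and $T=\Normh{\tauh}$.
By definition,
\begin{equation}\label{eq:test}
  a(u_h,v_h)\le M\Normh{u_h}\qquad\text{for all }u_h\in\Uh.
\end{equation}
As $M\le\Norm{\Vh}{v_h}$, this proves the upper bound in~\eqref{eq:main}. For the
lower bound we make three choices of $u_h$ in~\eqref{eq:test}.

The choice $u_h=(\bm{0},\Dm\vh,0)$ gives
$\Normdh{\vh}^2+\Prodh{\Dm\vh}{\tauh}\le M\Normdh{\vh}$. By
Lemma~\ref{lem:basic}, it follows that
\begin{equation}
  \Normh{\vh}\le\Normdh{\vh}\le M+T.
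\end{equation}
The choice $u_h=(\bm{w},\bm{0},0)$, with $\bm{w}$ from Lemma~\ref{lem:div} for
$q=q_h$, gives
\begin{equation}
\begin{aligned}
  \tfrac12\Normh{q_h}^2\le\Prodh{\Dm\cdot\bm{w}}{q_h}
  &\le M\Normh{\bm{w}}+T\Normdh{\bm{w}}\\
  &\le36(M+T)\Normh{q_h}.
\end{aligned}
\end{equation}
Thus $\Normh{q_h}\le72(M+T)$, and altogether
\begin{equation}\label{eq:all}
  \Normh{v_h}\le\sqrt{1+1+72^2}\,(M+T)\le73(M+T).
\end{equation}
For the choice $u_h=v_h$, all mixed terms in~\eqref{eq:form} cancel, so
\begin{equation}
  (T-M)(T+M)\le T^2=a(v_h,v_h)\le M\Normh{v_h}\le73M(M+T).
\end{equation}
Hence $T\le74M$, and~\eqref{eq:all} yields
\begin{equation}\label{eq:adjoint}
  \Norm{\Vh}{v_h}\le\Normh{v_h}+M\le(73\cdot75+1)M
  =\gamma^{-1}\Norm{\Uh'}{A'v_h}.
\end{equation}

In particular $A'\colon\Vh\to\Uh'$ is injective, and it is onto because the two
spaces have the same finite dimension. Given $u_h\ne0$, choose $v_h$ with
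$A'v_h=\Prodh{u_h}{\cdot}$. Then $a(u_h,v_h)=\Normh{u_h}^2$, while
$\Norm{\Vh}{v_h}\le\gamma^{-1}\Normh{u_h}$ by~\eqref{eq:adjoint}. This is the
lower bound.
\qed
\end{proof}

\begin{remark}
Lemma~\ref{lem:div} also proves the discrete Babu\v{s}ka--Aziz inequality
of~\cite[Lemma~8]{source}, with $\beta=1/72$. Indeed, for $q\ne0$ the field
$\bm{w}$ is nonzero and
$\Prodh{\Dm\cdot\bm{w}}{q}\ge\frac12\Normh{q}^2
\ge\frac1{72}\Normh{q}\Normdh{\bm{w}}$.
\end{remark}

\begin{remark}\label{rem:equality}
The proof in~\cite{source} concludes that $A$ is bounded below by $\gamma$, which
is the statement proved here. Literal equality is impossible for $N\ge2$. If
$u_h=(\bm{0},\sigh,0)$ with $\sigh$ supported at the origin, then
$a(u_h,v_h)=\Prodh{\sigh}{\tauh}\le\Normh{u_h}\min\{\Normh{v_h},M\}$, so the
supremum in~\eqref{eq:main} is at most $\Normh{u_h}/\sqrt2$. On the other hand,
let $v_h=(\vh,\bm{0},0)$, where $\vh$ has exactly one nonzero entry. Then
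$M\ge\Normdh{\vh}=2N\Normh{v_h}$, so for the $u_h$ representing $A'v_h$ the
supremum exceeds $\Normh{u_h}/\sqrt2$.
\end{remark}

\section{Conclusions}

The uniform stability of the CRVPINN Stokes formulation follows from the explicit
field~\eqref{eq:field} and three evaluations of the bilinear form. By
Theorem~\ref{thm:main}, the discrete problem $Au_h=f$ has a unique solution for
every $f\in\Vh'$. For any approximation $u_\theta\in\Uh$, the
loss~\eqref{eq:loss} with $V=\Vh$ satisfies
\begin{equation}
  \sqrt{\mathcal{L}(\theta)}\le\Normh{u_\theta-u_h}
  \le74^2\sqrt{\mathcal{L}(\theta)}
\end{equation}
on every grid. The constants were chosen to keep the arithmetic short, and we
have not tried to optimize them.

\end{document}
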